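# A Short Proof that Affine Algebraic Decision Diagrams (AADDs) with Fully Normalized Caching Are Within a Constant Factor of ADDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanner and McAllester state that *Reduce* and *Apply* on affine algebraic decision diagrams (AADDs) cost at most a constant multiple of the time and space of the standard ADD algorithms. We give a short, self-contained proof of this bound on every input, assuming exact unit-cost arithmetic, unit-cost table access and fully normalized cache keys. The proof shows that the AADD cache keys lie in the image of the ADD cache keys under a single map. The same lemma bounds diagram size and gives the known exponential separation.

The proof covers the published algorithm for addition and for multiplication of nonnegative functions. In the remaining arithmetic cases, the published normalization must be extended to calls with one constant operand. Without this extension, signed multiplication can divide by zero, and the bound is false for subtraction, division, min and max.

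## 1 Introduction

An algebraic decision diagram (ADD) [1, 2] stores a function $\mathbb B^n\to\mathbb R$ by sharing its equal subfunctions. Fix the variable order $x_1,\dots,x_n$. Call a tuple $p$ of functions *non-constant* if some member is. Its *branches* $p_0,p_1$ are then obtained by setting to 0 and to 1 the first variable on which some member depends. Let $S(p)$ be the set of non-constant tuples reached from $p$ by taking branches zero or more times.

In a reduced ADD, distinct nodes denote distinct functions, and each internal node tests the first variable on which its function depends [1, 2]. The costs of ADDs are therefore described by two facts:

1. The ADD of $f$ has one internal node for each member of $S(f)$.
2. The standard *Apply*, which caches pairs of nodes and stops at pairs of terminals, has one cache miss on input $(f,g)$ for each member of $S(f,g)$.

Sanner and McAllester [3] introduced AADDs, which also share subfunctions that differ by an increasing affine map. Their main guarantee, Theorem 5.1 of [3], is that this costs at most a constant factor in time and space. Their proof sketch compares the ADD and AADD executions and asserts that normalization never loses a cache hit. That assertion is the substance of the theorem. It needs proof because *Apply* recurses on *rescaled* operands, so a single ADD subproblem can reappear at many scales.

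Our proof does not compare executions. If $K$ is the map that normalizes keys, then every key looked up lies in $K(S(f,g))$, and

$$|K(S(f,g))|\le |S(f,g)|.$$

The containment takes three lines (Lemma 5.1) and treats all operations at once. It requires every key to be normalized. This is the stated design in [3], but the table printed there omits calls with one constant operand. Section 4 fills in that case, and Section 6 shows that the bound fails without it.

## 2 Affine Algebraic Decision Diagrams

An *ordered diagram* has a terminal node $0$, denoting the zero function, and internal nodes $F=(x,e_0,e_1)$. An *edge* is any triple $\langle c,b,F\rangle$ with $c,b$ real, where $b=0$ if $F$ is the terminal and $b>0$ otherwise. It denotes $c+bF$, and $F$ is its *target*. The node $(x,e_0,e_1)$ denotes the function that equals $e_a$ when $x=a$. Internal targets of $e_0,e_1$ must test variables later than $x$.

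Write $e_a=\langle c_a,b_a,F_a\rangle$. The diagram is an *AADD* if its internal nodes satisfy the following conditions:¹

1. $e_0\ne e_1$.
2. $\min(c_0,c_1)=0$ and $\max(c_0+b_0,c_1+b_1)=1$.
3. No two nodes have the same $(x,e_0,e_1)$.

The next lemma contains the range and uniqueness properties stated in [3]. We prove it by the usual induction for decision diagrams [2].

**Lemma 2.1.** *In an AADD, let $\langle c,b,F\rangle$ denote $f$. Then $c=\min f$, $c+b=\max f$, and no other edge denotes $f$. If $f$ is non-constant, $F$ tests the first variable on which $f$ depends.*

*Proof.* Use downward induction on $k$, considering edges whose target is the terminal or tests one of $x_k,\dots,x_n$. The case $k=n+1$ is immediate. For an internal target $F$, the hypothesis applies to $e_0$ and $e_1$. So $F$ depends on its own variable by condition 1, and has minimum 0 and maximum 1 by condition 2. This gives every claim except uniqueness.

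Now $f$ determines $c$ and $b$. If $b=0$, the target is the terminal. Otherwise $(f-c)/b$ determines the variable of $F$ and, by induction, $e_0$ and $e_1$. By condition 3 it determines $F$. ∎

We may thus identify edges with the functions they denote. The target of a non-constant $f$ denotes

$$N(f)=\frac{f-\min f}{\max f-\min f}.$$

¹ We correct three slips in [3] throughout. Edges to the terminal may have offset 0, as is needed to represent $x_1$. A product with the constant 0 is stored as $\langle0,0,0\rangle$. In Algorithm 3, $b'_1\cdot b_{2,h}$ is read as $b'_2\cdot b_{2,h}$.

## 3 Related Work

The data structure, the algorithms, the keys for non-constant operands and the two performance claims are due to Sanner and McAllester [3]. Affine edge weights appeared earlier in FEVBDDs [4], and standardized cache keys in BDD packages [5]. Fargier et al. [6] map the complexity of operations on real-valued diagrams.

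Two other lines of work are close to our argument. 1) Counting nodes by subfunctions is classical [7], and viewing the nodes of an edge-labelled diagram as orbits of subfunctions is also known; see Quist et al. [8]. We apply that view to the pairs of operands in the cache. 2) *Rapidity* [9, 10] compares running times on equivalent inputs. The general criterion in [10] translates between representations and allows polynomial overhead, so it does not give a constant factor for *Apply* itself.

## 4 Algorithms

For both kinds of diagram, exact arithmetic, comparisons and table accesses have unit cost. The *Reduce* and *Apply* caches start empty and keep all their entries. A call that misses the cache and recurses is an *expansion*.

Nodes are created only by $GetNode(x,e_0,e_1)$. If $e_0=e_1$, it returns $e_0$. Otherwise it sets

$$c=\min(c_0,c_1),\qquad b=\max(c_0+b_0,c_1+b_1)-c.$$

Here $b>0$, since $b=0$ would force $e_0=e_1=\langle c,0,0\rangle$. It finds or creates the node $F$ on $x$ with edges $\langle (c_a-c)/b,\ b_a/b,\ F_a\rangle$ and returns $\langle c,b,F\rangle$. This preserves conditions 1–3, and the returned edge equals $e_a$ when $x=a$.

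### 4.1 Reduce

*Reduce* converts an ordered diagram to an AADD. An ordered ADD is a special case of the input, with weights $\langle0,1\rangle$ on edges to internal nodes and $\langle c,0,0\rangle$ for a leaf $c$.

An edge to the terminal is returned unchanged. On the first visit to an internal node, *Reduce* processes the two outgoing edges, calls *GetNode*, and caches the result $h$ under that input node. A visit through an edge with weights $\langle c,b\rangle$ returns $c+bh$.

### 4.2 Apply

*Apply* computes $f\ op\ g$ from $f=\langle c_1,b_1,F_1\rangle$ and $g=\langle c_2,b_2,F_2\rangle$. For division, $g$ must be nowhere zero.

**Terminal computation and pruning.** If both operands are constant, the result is returned at once. We also allow any constant-time rules that return the correct edge without creating a node. These include the pruning rules of [3].

**Canonical caching.** Any other call looks up the key $q=K(f,g)$ given in Table 1. On a miss, it calls itself on $q_0$ and $q_1$, joins the answers with *GetNode*, and caches the resulting edge $h$ under $q$. In either case it returns the rescaling of $h$ shown in the table.

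| $op$ | Key $K(f,g)$ | Result | Maps that preserve the key ($\lambda,\mu>0$) |
|---|---|---|---|
| $\oplus,\ominus$ | $\left(\frac{f-c_1}{s},\frac{g-c_2}{s}\right)$ | $sh+c_1\pm c_2$ | $(\lambda f+\alpha,\ \lambda g+\beta)$ |
| $\min,\max$ | $\left(\frac{f-c_1}{s},\frac{g-c_1}{s}\right)$ | $sh+c_1$ | $(\lambda f+\alpha,\ \lambda g+\alpha)$ |
| $\otimes,\oslash$ | $\left(\frac f{s_1},\frac g{s_2}\right)$ | $s_1s_2^{\pm1}h$ | $(\lambda f,\ \mu g)$ |
| any other | $(f,g)$ | $h$ | identity |

*Table 1: Fully normalized keys. Here $s$ is the first nonzero number among $b_1,b_2$, and $s_i$ is the first nonzero number among $b_i,|c_i|,1$.*

The third column is an identity for each operation, so *Apply* is correct by induction. By Lemma 2.1, the branching variable of $q$ is the earliest variable tested by its targets. The branches are found by composing edge weights, so each call does constant work outside its subcalls.

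The table in [3] uses $s=b_1$ and $s_i=b_i$ when $f$ is non-constant, and the raw key $(f,g)$ when $f$ is constant. It therefore agrees with ours when both operands are non-constant. For $\oplus$, and for $\otimes$ on nonnegative functions, the rules of [3] prune every call with a constant operand. In these two cases the algorithms are identical.

## 5 Theoretical Results

Let $T$ be a family of maps on tuples, each of which applies an increasing affine map to every member. Call a map $K$ a *normalizer* for $T$ if, for every non-constant tuple $p$,

$$K(p)=t(p)\ \text{ for some }t\in T,\qquad K(t(p))=K(p)\ \text{ for all }t\in T.$$

The map $N$ is a normalizer for the maps $f\mapsto\lambda f+\alpha$ with $\lambda>0$. Each key in Table 1 is a normalizer for the maps in its last column. The first property is visible in the formulas. For the second, replacing $f$ by $\lambda f+\alpha$ replaces its weights $(c,b)$ by $(\lambda c+\alpha,\lambda b)$, so the parameters cancel. In the third row, a zero operand simply stays zero.

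**Lemma 5.1.** *Let $K$ be a normalizer. If $q\in K(S(p))$ and the branch $q_a$ is non-constant, then $K(q_a)\in K(S(p))$.*

*Proof.* Write $q=K(r)=t(r)$ with $r\in S(p)$ and $t\in T$. The map $t$ preserves the variables on which each function depends and commutes with fixing a variable, so $q_a=t(r_a)$. Hence $r_a$ is non-constant, $r_a\in S(p)$, and $K(q_a)=K(r_a)$. ∎

**Theorem 5.2** (Theorem 5.1 of [3], with fully normalized keys). *Fix a variable order, and use the cost model of Section 4 and the keys of Table 1.*

*(a) The AADD of any set of functions has no more internal nodes than their shared ADD.*

*(b) On any ordered ADD, Reduce makes as many calls as ADD Reduce. On any ordered diagram, it takes linear time and space.*

*(c) On any $f,g,op$, Apply makes at most $|K(S(f,g))|$ expansions, and hence no more calls than ADD Apply.*

*Consequently, on every input, the time and space of Reduce and Apply are within an absolute constant factor of those for ADDs.*

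*Proof.* (a) The target of a non-constant $f$ denotes $N(f)$. Each internal child of a node denoting $q$ denotes some $N(q_a)$. By Lemma 5.1, all internal nodes reached from $f$ denote members of $N(S(f))$. Distinct nodes denote distinct functions, so the number of internal nodes is at most $|N(\bigcup_f S(f))|\le|\bigcup_f S(f)|$.

(b) Both versions of *Reduce* expand each internal node reachable in the input exactly once, at constant cost.

(c) The first key looked up, if there is one, is $K(f,g)$. Every later key is $K(q_a)$ for an earlier key $q$. By Lemma 5.1, all keys lie in $K(S(f,g))$.

No key is expanded twice. While its expansion is in progress, the keys looked up do not depend on its branching variable, so they differ from it. Afterwards it is found in the cache, because equal functions have equal edges. Thus there are at most $|K(S(f,g))|\le|S(f,g)|$ expansions.

Finally, in all these algorithms a run with $E$ expansions makes $2E+1$ calls and caches $E$ results. It takes $\Theta(E+1)$ time and $\Theta(E+1)$ space beyond its input. Part (a) compares the sizes of the inputs to *Apply*. ∎

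Part (a) also covers every node created during a run. The edge returned by an expansion reaches the targets returned by both subcalls, so each created node belongs to the final result.

The same count gives the exponential separation.

**Theorem 5.3** (Theorem 5.2 of [3]). *Let $u=\sum_{i=1}^n2^ix_i$ and $v=\gamma^u$, where $\gamma>0$ and $\gamma\ne1$. In the cost model of Section 4, computing $u\oplus u$ or $v\otimes v$ takes $O(n)$ time and space with AADDs and $\Omega(2^n)$ with ADDs.*

*Proof.* Fixing $x_1,\dots,x_k$ in different ways gives translates of one function in the case of $u$, and positive multiples of one function in the case of $v$. So each of $N(S(u))$, $N(S(v))$, $K(S(u,u))$ and $K(S(v,v))$ has one member for each $k=0,\dots,n-1$. The upper bound follows from the counts in the proof of Theorem 5.2. Since $u$ and $v$ are injective, $|S(u,u)|=|S(v,v)|=2^n-1$, which gives the lower bound. ∎

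## 6 Why the Keys Must Be Completed

For $f\otimes(-1)$ with $f$ non-constant, no pruning rule of [3] applies, and the published key divides by $b_2=0$. For the remaining four operations, the raw key used when $F_1=0$ breaks the bound. Theorems 5.2 and 5.3 do not depend on this section.

**Proposition 6.1.** *For every $m\ge2$ there are functions $f,g$ on $2m$ variables such that, for each $op\in\{\ominus,\oslash,\min,\max\}$, ADD Apply makes $3m-1$ expansions, while AADD Apply with the keys and pruning rules printed in [3] makes at least $m^2$.*

*Proof.* Order the variables $y_1,\dots,y_{m-1},z,w_1,\dots,w_m$. Let $I$ be the least $i$ with $y_i=1$, or $m$ if there is none. Put $A_j=w_j\cdots w_m$ and

$$f=2+I\,(1-z),\qquad g=1+2zA_1.$$

The set $S(f,g)$ consists of $m-1$ pairs that branch on some $y_i$, the $m$ pairs $(2+i(1-z),\,g)$, and the $m$ pairs $(2,\,1+2A_j)$. This gives the ADD count.

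For the AADD, follow the path that selects $I=i$ and then sets $z,w_1,w_2,\dots$ to 1. No pruning rule applies before $w_m$ is set:

- For $\ominus$ and $\oslash$, the rules require a constant second operand.
- For min and max, they require equal targets, or $c_1+b_1\le c_2$, or $c_2+b_2\le c_1$. But only the second operand depends on $w_m$, and $c_2<c_1<c_2+b_2$ holds along the path, as a rescaling of $1<2<3$.

Every key that is looked up is expanded at some time, so all the calls on this path occur. Until $z$ is set, both operands are non-constant and the published keys are those of Table 1. By the identity $K(q_a)=K(r_a)$ in the proof of Lemma 5.1, the key at $z$ is $K(2+i(1-z),g)$.

After $z$ is set, the first operand is constant and no further normalization occurs. The key at $w_j$ is therefore

$$\left(0,\ \tfrac{2A_j}{i}\right)\text{ for }\ominus,\qquad \left(\tfrac2i,\ \tfrac12+A_j\right)\text{ for }\oslash,\qquad \left(0,\ \tfrac{2A_j-1}{i}\right)\text{ for min and max}.$$

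For each operation, these $m^2$ keys ($1\le i,j\le m$) are distinct. ∎

## 7 Concluding Remarks

The bound on nodes, the bound on calls and the exponential separation all follow from one observation: normalizing before taking a branch does not change the normal form of that branch. The observation also gives implementers a design rule. If a rescaling is passed down the recursion, every later cache key should be invariant under it. Table 1 meets this rule by choosing a nonzero scale when one operand is constant. Our bounds assume exact unit-cost arithmetic and do not address rounding or the bit length of weights.
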